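# The Exact Complexity Exponent of Softmax Policy Gradient with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how a convex penalty on the parameters changes the time that softmax policy gradient needs to find a globally near-optimal policy. Without a penalty, this time can be doubly exponential in the horizon, even with three actions and exact gradients. We prove that ordinary weight decay makes it polynomial in every tabular problem with a bounded number $K$ of actions and an exploratory initial distribution. The iteration complexity is $\widetilde\Theta(\varepsilon^{-(K-1)})$ for $K\ge3$. The upper bound uses constant parameters and the last iterate. The lower bound holds for every schedule of decay rates, averaging weights and bounded step-sizes. More generally, for an $\ell_p^p$ penalty with $p\ge2$ that charges negative logits $\rho\le1$ times as much as positive ones, the exact exponent is $1+(\rho(K-2))^{1/(p-1)}$. Polynomial guarantees also hold with one sampled trajectory per iteration. Finally, we show that weight decay turns approximate stationarity into global optimality, and that no convex regularizer can do so for general log-linear policies.

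## 1 Introduction

Policy gradient methods (Williams, 1992) train a parameterized policy by stochastic ascent on its expected return. Much of their theory counts the trajectories needed to reach an $\varepsilon$-stationary point. Variance reduction lowers this count from $\mathcal O(\varepsilon^{-4})$ to $\mathcal O(\varepsilon^{-3})$ (Shen et al., 2019; Xu et al., 2020).

Pham et al. (2020) extended the latter bound to the composite problem $\max_\theta J(\theta)-Q(\theta)$, where $Q$ is a convex function of the parameters. In their experiments, as in those of Liu et al. (2019), a Tikhonov penalty (weight decay) improved learning. They also suggested that the choice of $Q$ is critical. Their bound cannot explain either point, because its rate is the same for every $Q$, including $Q=0$.

Tabular softmax policies are the standard setting in which to study the return itself. There, exact gradient ascent converges to an optimal policy (Agarwal et al., 2021) at rate $\mathcal O(1/t)$, with a constant that depends on the iterates (Mei et al., 2020). Li et al. (2023) showed that the method can nevertheless need $|\mathcal S|^{2^{\Omega(H)}}$ iterations to reach constant accuracy, where $H$ is the effective horizon. Their example has at most three actions per state and a uniform initial distribution.

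Known remedies change the geometry, as in natural policy gradient, change the parameterization (Labbi et al., 2026), or add a log-barrier (Agarwal et al., 2021; Zhang et al., 2021; Yuan et al., 2022; Ding et al., 2022). The log-barrier results are the closest to ours, but their mechanism does not apply to weight decay. A barrier pushes up every action of small probability. Weight decay exerts no force on a zero logit, however unlikely its action is. For bandits, Anita and Turinici (2024) study $\ell_2$-regularized softmax updates. We know of no earlier polynomial bound for weight decay in general tabular Markov decision processes.

**Table 1:** Cost of finding an $\varepsilon$-optimal tabular softmax policy. Upper bounds omit polynomial factors in the horizon and the coverage constant. The rows with $\widetilde\Theta$ treat $K\ge3$, $p$ and $\rho$ as fixed.

| Regularizer | Exact-gradient iterations | Trajectories |
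|---|---|---|
| None (Li et al., 2023) | at least $\lvert\mathcal S\rvert^{2^{\Omega(H)}}$ | – |
| Log-barrier (Agarwal et al., 2021; Ding et al., 2022) | $\mathcal O(\varepsilon^{-2})$ | $\widetilde{\mathcal O}(\varepsilon^{-9/2})$ |
| **Weight decay (this work)** | $\widetilde\Theta(\varepsilon^{-(K-1)})$ | $\widetilde{\mathcal O}(\varepsilon^{-(3K-2)/2})$ |
| **Power penalty (2), exponent (3) (this work)** | $\widetilde\Theta(\varepsilon^{-\kappa})$ | $\widetilde{\mathcal O}(\varepsilon^{-(3\kappa+1)/2})$ |

**Our approach:** A softmax gradient step preserves the sum of the logits at each state. This fact is central to earlier analyses, such as those of Li et al. (2023) and Lattimore (2026). With a penalty, it forces the pull on the positive logits to balance the pull on the negative ones over time. Suppose an action keeps an advantage of at least $\delta$. We show that its logit then cannot stay far below zero, and that no other logit can stay far below $-\log(1/\delta)$. The leading logit is therefore supported by at most $K-2$ negative ones of known size. This bounds the probability of the advantageous action from below and produces the exponent. A three-state example shows that the argument is tight.

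**Our contribution:**

- (a) We prove last-iterate global convergence for weight decay and a family of power penalties, with exact or sampled gradients. On the example of Li et al. (2023), weight decay needs only $\widetilde{\mathcal O}(|\mathcal S|H^{10})$ iterations.
- (b) We prove a lower bound with the same exponent for exact gradients. It holds even when the schedule is chosen with full knowledge of the environment. Thus weight decay has an unavoidable cost that is exponential in $K$. An asymmetric version removes this cost.
- (c) We show that approximate stationary points of these composite problems are globally near-optimal. This fails for the $\ell_1$ penalty, and for log-linear policies it fails for every convex regularizer.

**Paper outline:** Section 2 sets up the model, and Section 3 presents the penalties and the algorithm. Section 4 states the complexity bounds. Section 5 studies stationary points. The proofs are in the Supplementary Document.

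## 2 Model and Problem Statement

**Model:** We consider a finite Markov decision process (MDP) with state space $\mathcal S$ and at most $K\ge2$ actions per state. It has transition kernel $\mathcal P$, rewards $r(s,a)\in[0,1]$, discount factor $\gamma\in[0,1)$ and initial distribution $\mathcal P_0$. We write $H:=1/(1-\gamma)$. The policy is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, and the entries of $\theta$ are called logits.

We normalize values to lie in $[0,1]$:
$$V^\theta(s):=(1-\gamma)\,\mathbb E^\theta_s\sum_{k\ge0}\gamma^kr(s_k,a_k),\qquad q^\theta(s,a):=(1-\gamma)r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V^\theta(s').$$
The advantage is $A^\theta(s,a):=q^\theta(s,a)-V^\theta(s)$, and $V^*$ is the optimal value. The discounted state distribution from $\mathcal P_0$ is $d^\theta(s):=(1-\gamma)\sum_k\gamma^k\Pr(s_k=s)$.

**Classical policy gradient methods:** These methods ascend the expected return, which we scale as $J(\theta):=(1-\gamma)\mathbb E_{s\sim\mathcal P_0}V^\theta(s)$. We use two standard identities, the softmax gradient formula (Agarwal et al., 2021) and the performance difference lemma (Kakade and Langford, 2002):
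$$\nabla J(\theta)(s,a)=d^\theta(s)\pi_\theta(a|s)A^\theta(s,a),\qquad V^{\theta'}(s)-V^\theta(s)=\sum_{k\ge0}\gamma^k\,\mathbb E^{\theta'}_s A^\theta(s_k,a_k).\tag{1}$$
The second identity also holds with any policy in place of $\pi_{\theta'}$.

## 3 Proximal Policy Gradient with Decaying Logits

### 3.1 Composite Policy Optimization Model

We study the model $\max_\theta\{F(\theta):=J(\theta)-Q(\theta)\}$ of Pham et al. (2020) with the penalties
$$Q_\lambda(\theta):=\frac\lambda p\sum_{s,a}\Big(\theta(s,a)_-^p+\frac1\rho\,\theta(s,a)_+^p\Big),\qquad p\ge2,\quad 0<\rho\le1,\tag{2}$$
where $x_\pm:=\max\{\pm x,0\}$. Weight decay is the case $p=2$, $\rho=1$. We have $\nabla Q_\lambda(\theta)=\lambda\psi(\theta)$, where $\psi(x):=x_+^{p-1}/\rho-x_-^{p-1}$ acts on each coordinate. Define
$$\kappa:=1+\big(\rho(K-2)\big)^{1/(p-1)}\in[1,K-1].\tag{3}$$

### 3.2 Assumptions

We use the usual coverage condition.

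**Assumption 3.1.** There is $\mu>0$ such that $d^\theta(s)\ge\mu$ for all $\theta$ and $s$.

If $\mathcal P_0$ has full support, this holds with $\mu=\min_s\mathcal P_0(s)/H$. It always implies $|\mathcal S|\le1/\mu$.

### 3.3 Optimality Condition

A possibly random parameter $\theta$ is *$\varepsilon$-optimal* if $\mathbb E[V^*(s)-V^\theta(s)]\le\varepsilon$ for every $s$. This criterion concerns the original, unregularized return.

### 3.4 The Gradient Estimator

We use a REINFORCE estimator with random horizons, similar to that of Zhang et al. (2020). Draw independent $N_1,N_2$ with $\Pr(N_i=k)=(1-\gamma)\gamma^k$. Run $\pi_\theta$ from $\mathcal P_0$ up to time $N_1+N_2$, and set
$$g:=r(s_{N_1+N_2},a_{N_1+N_2})\,\nabla\log\pi_\theta(a_{N_1}|s_{N_1}).$$
The expected trajectory length is at most $2H$. Let $v$ be the mean of $B$ independent copies of $g$, where $B=\infty$ means $v=\nabla J(\theta)$.

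We have $s_{N_1}\sim d^\theta$, and the sampled reward has conditional mean $q^\theta(s_{N_1},a_{N_1})$. It follows that $\mathbb Ev=\nabla J(\theta)$ and
$$\|v\|_\infty\le1,\quad\sum_av(s,a)=0,\quad\mathbb Ev(s,a)^2\le d^\theta(s)\pi_\theta(a|s),\quad\operatorname{Var}v(s,a)\le\frac{d^\theta(s)\pi_\theta(a|s)}B.\tag{4}$$

### 3.5 The Complete Algorithm

**Algorithm 1.** Set $\theta_0:=0$. For $t=0,\dots,T-1$, compute the estimator $v_t$ at $\theta_t$ and update
$$\theta_{t+1/2}:=\theta_t+\eta_tv_t,\qquad\widehat\theta_{t+1}:=\operatorname{prox}_{\eta_tQ_{\lambda_t}}(\theta_{t+1/2}),\qquad\theta_{t+1}:=(1-\alpha_t)\theta_t+\alpha_t\widehat\theta_{t+1}.$$
Return $\theta_T$.

The proximal and averaging steps are those of ProxHSPGA (Pham et al., 2020). The proximal point satisfies
$$\widehat\theta_{t+1}=\theta_{t+1/2}-\eta_t\lambda_t\psi(\widehat\theta_{t+1}),\tag{5}$$
so this step moves each logit toward zero without changing its sign.

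For the upper bound, we take $\alpha_t=1$, $\eta_t=\eta$ and $\lambda_t=\lambda$. Given $\varepsilon\in(0,1]$ and a sufficiently large absolute constant $C_0$, let
$$\delta:=\frac\varepsilon{7H},\qquad L:=C_0\,p\kappa\log\frac{pKH}{\mu\rho\delta},\qquad R:=4K^3L,\qquad D:=\frac{KR^{p-1}}\rho.$$
Then choose
$$\lambda:=\frac\mu{H^3D^6}\Big(\frac\delta{D^4}\Big)^\kappa,\quad\eta\le\frac1{24H},\quad\frac\eta B\le\frac{\sqrt{\mu\lambda\delta}}{D^4H^{3/2}},\quad n:=\Big\lceil\frac{D^4}{\eta\lambda}\Big\rceil,\quad T:=n\lceil HL\rceil.\tag{6}$$
For fixed $K$, $p$ and $\rho$, the quantity $D$ is polylogarithmic in $H/(\mu\varepsilon)$. We have not optimized the powers of $D$ and $H$.

## 4 Convergence Analysis

### 4.1 Properties of the Iterates

The first lemma is the source of the exponent $\kappa$.

**Lemma 4.1 (Balance).** *Fix a state $s$, an action $a^*$ and $\ell_1,\ell_2\ge0$. Suppose that $\theta(s,a^*)\ge-\ell_1$, that $\theta(s,a)\ge-\ell_2$ for all $a\ne a^*$, and that $\sum_a\psi(\theta(s,a))\le1$. Then*
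$$\pi_\theta(a^*|s)\ge K^{-1}\exp\big(-1-2\ell_1-(\kappa-1)\ell_2\big).$$

The next three lemmas use Assumption 3.1 and the parameters (6). Let $\mathcal F_t$ be the history that determines $\theta_t$, and let $\zeta$ be the first $t$ at which some logit of $\theta_t$ is below $1-K(L+1)$.

**Lemma 4.2 (Bounded logits).** *We have $\|\theta_t\|_\infty\le R$ for all $t\le\zeta$, and $\Pr(\zeta\le T)\le\delta$.*

**Lemma 4.3 (No persistent advantage).** *Fix $t_0$, $s$ and $a^*$. Let $\nu$ be the first $t\ge t_0$ at which $t\ge\zeta$ or $A^{\theta_t}(s,a^*)<\delta$. Then $\Pr(\nu>t_0+n)\le\delta$.*

**Lemma 4.4 (One-iteration analysis).** *On the event $t<\zeta$, every state $x$ satisfies*
$$\mathbb E\big[V^{\theta_{t+1}}(x)\,\big|\,\mathcal F_t\big]\ge V^{\theta_t}(x)-\omega,\qquad\omega:=\frac{600\,\eta KH^3}\mu\Big(\lambda D+\frac\eta B\Big)^2\le\frac\delta n.$$

Lemma 4.4 is a perturbed form of the monotone improvement property in Agarwal et al. (2021). As in the non-uniform smoothness analysis of Mei et al. (2021), its second-order errors are proportional to the gradient.

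### 4.2 Complexity Estimates

**Theorem 4.1 (Upper bound).** *Under Assumption 3.1, Algorithm 1 with the parameters (6) returns an $\varepsilon$-optimal $\theta_T$. Moreover:*

*(i) With exact gradients and $\eta=1/(24H)$,*
$$T\le24H^5D^{11}\mu^{-1}(D^4/\delta)^\kappa.$$

*(ii) With $B=1$ and the largest admissible $\eta$, the number of trajectories is*
$$T\le H^7D^{18}\mu^{-2}\delta^{-1/2}(D^4/\delta)^{3\kappa/2}.$$

**Theorem 4.2 (Lower bound for every schedule).** *Let $K\ge3$, $\varepsilon\le1/16$ and $H\ge H_p$, where $H_p$ depends only on $p$. There is a three-state MDP with uniform $\mathcal P_0$ that has the following property. Run Algorithm 1 with exact gradients and arbitrary $\eta_t,\alpha_t\in[0,1]$ and $\lambda_t\ge0$. If $\theta_T$ is $\varepsilon$-optimal, then*
$$T\ \ge\ \sum_{t<T}\eta_t\ \ge\ \frac1{4K}\left[\left(\frac{e^{-10}H}{\varepsilon\log^{p-1}(H/\varepsilon)}\right)^{\kappa}-1\right].$$

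In our scaling, the range $\eta_t\le1$ contains the step-sizes considered by Agarwal et al. (2021) and Li et al. (2023).

**Corollary 4.1.**

*(a) Fix $K\ge3$, $p$, $\rho$, $H\ge H_p$ and $\mu\le1/(3H)$. With the best schedule, the worst-case number of exact-gradient iterations is $\widetilde\Theta(\varepsilon^{-\kappa})$. For weight decay it is $\widetilde\Theta(\varepsilon^{-(K-1)})$.*

*(b) For $K=3$ and uniform $\mathcal P_0$, weight decay reaches any fixed accuracy in the unnormalized value within $\widetilde{\mathcal O}(|\mathcal S|H^{10})$ exact-gradient iterations.*

*(c) For $p=2$ and $\rho=1/(K\log(1/\delta))$, it suffices to use $\widetilde{\mathcal O}(\varepsilon^{-1})$ exact gradients or $\widetilde{\mathcal O}(\varepsilon^{-2})$ trajectories. The hidden factors are polynomial in $K$, $H$ and $1/\mu$.*

## 5 The Effect of Regularizers on Stationary Points

**Power penalties:** The balance argument also applies to a single point, regardless of the method that found it.

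**Theorem 5.1.** *Let Assumption 3.1 hold and take $\lambda$ as in (6). Every $\theta$ with $\|\nabla J(\theta)-\lambda\psi(\theta)\|_\infty\le\lambda/K$ is $\varepsilon$-optimal.*

For weight decay, the gradient mapping used by Pham et al. (2020) equals $\nabla F(\theta)/(1+\eta\lambda)$. Their stationarity criterion therefore certifies global optimality at a tolerance of order $\varepsilon^{K-1}$, up to logarithms.

**The $\ell_1$ penalty:** Theorem 5.1 has no analogue for $Q=\lambda\|\theta\|_1$. Take one state, $\gamma=0$, rewards $(1,\frac34,0,0)$ and $\theta=(0,y,0,0)$. Choose $y>0$ so that each zero-logit action has probability $z\in(0,\frac15]$. Then
$$V=\tfrac34-\tfrac54z\ge\tfrac12,\qquad\nabla J=z\,(1-V,\ 3V-1,\ -V,\ -V).$$
The second entry is largest in absolute value, so $\theta$ is stationary for $\lambda=z(3V-1)$. By continuity, every $\lambda\in(0,\frac1{10}]$ admits a stationary point with suboptimality at least $\frac14$.

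**Log-linear policies:** The tabular structure cannot simply be dropped. Consider one-step problems with $\theta\in\mathbb R^2$, policy $\pi_\theta(i)\propto e^{-\langle f_i,\theta\rangle}$, and
$$f_0=(0,0),\quad f_1=(1,0),\quad f_2=(0,1),\quad f_3=(3,-1),\quad f_4=(-1,3).$$
Let $J_w$ be the expected reward when action $i$ pays $-\langle f_i,w\rangle$. The rewards are exactly linear in the features, and $\pi_{tw}$ becomes optimal as $t\to\infty$.

**Theorem 5.2.** *There is $\varepsilon_0>0$ with the following property. Let $Q$ be proper, closed, convex and bounded below, and let $\varepsilon'>0$. Then for some $w\in\{(1,1),(1,4),(4,1)\}$ there is a $\theta$ with*
$$\operatorname{dist}\big(\nabla J_w(\theta),\partial Q(\theta)\big)\le\varepsilon'\qquad\text{and}\qquad J_w(\theta)\le\sup J_w-\varepsilon_0.$$
*If $Q$ is coercive, then $\theta$ can be taken to be a local maximizer of $J_w-Q$.*

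## 6 Conclusion

For a bounded number of actions, weight decay changes the worst-case cost of softmax policy gradient from doubly exponential in the horizon to polynomial. The degree in $1/\varepsilon$ is exactly $K-1$, and formula (3) shows how the shape of the penalty changes it.

The matching bounds concern exact gradients and bounded step-sizes. We have not shown that the trajectory exponent $(3\kappa+1)/2$ is tight when $\kappa>1$, and the range $1<p<2$ remains open.

---

# Supplementary Document

## A Convergence Analysis

Write $\mathbb E_t:=\mathbb E[\,\cdot\,|\mathcal F_t]$. When a state is fixed, we omit it and write $\theta(a)$, $\pi(a)$ and $d$. We also set
$$Z:=\sum_ae^{\theta(a)},\qquad\sigma:=\sum_a\theta(a),\qquad\Sigma(\theta):=\sum_a\psi(\theta(a)).$$

The parameters (6) satisfy
$$D\ge KR\ge32KL\ge64,\qquad\lambda D\le1,\qquad\frac\eta B\le\frac\delta4,\qquad\eta T\le\frac{HD^5}\lambda,\qquad e^L\ge\frac{4K|\mathcal S|HD^5}{\lambda\delta}.\tag{7}$$
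Only the last inequality needs comment. Put $X:=pKH/(\mu\rho\delta)$. The logarithm of its right side is at most $Cp\kappa(\log X+\log L)$ for an absolute constant $C$. Since $L\le C_0X^2$, this is at most $L$ when $C_0$ is large.

We use three further facts repeatedly. First, $|\psi|\le D/K$ on $[-R,R]$. Second, when $\alpha_t=1$, equations (4) and (5) give
$$\sigma_{t+1}=\sigma_t-\eta\lambda\,\Sigma(\theta_{t+1}).\tag{8}$$
Third, $e^x\le1+x+x^2$ for $|x|\le1$, and $\pi(a)e^{-\theta(a)}=1/Z$. With (4), these imply
$$\mathbb E_te^{-\theta_{t+1/2}(a)}\le e^{-\theta_t(a)}+2\eta d_t/Z_t.\tag{9}$$

### A.1 Proof of Lemma 4.1: Balance of the Logits

Let $j\ne a^*$ have $\theta(j)>0$. There are at most $K-2$ actions other than $j$ and $a^*$, so $\Sigma(\theta)\le1$ gives
$$\theta(j)^{p-1}\le\rho\big(1+\ell_1^{p-1}+(K-2)\ell_2^{p-1}\big).$$
The map $x\mapsto x^{1/(p-1)}$ is subadditive and $\rho\le1$. Hence $\theta(j)\le1+\ell_1+(\kappa-1)\ell_2$. Every action $a$ therefore satisfies $\theta(a)-\theta(a^*)\le1+2\ell_1+(\kappa-1)\ell_2$, which proves the lemma. $\square$

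We will take $\ell_1=\log D^3$ and $\ell_2=\log(D^4/\delta)$. The conclusion then yields
$$\mu\delta\,\pi(a^*)\ge\frac{\mu}{eKD^2}\Big(\frac\delta{D^4}\Big)^\kappa\ge\lambda D^3.\tag{10}$$

### A.2 Proof of Lemma 4.2: Bound on the Logits

Put $R_0:=K(L+1)$ and $M:=(K-1)(L+1)$, so that $\zeta$ is the first time a logit is below $-M-L$. A gradient step moves a logit by at most $1$, and the proximal step moves it toward zero. Thus all logits are at least $-R_0$ for $t\le\zeta$.

Fix a state with $k\le K$ actions, and let $1\le t\le\zeta$.

- If $\sigma_t<\sigma_{t-1}$, then (8) shows that some logit of $\theta_t$ is positive. Hence $\sigma_t\ge-(k-1)R_0\ge-kM$.
- If $\sigma_t>\sigma_{t-1}$, then $\Sigma(\theta_t)<0$. Hence every logit is at most $KR_0$, and $\sigma_t\le K^2R_0$.

Since $\sigma_0=0$, induction gives $-kM\le\sigma_t\le K^2R_0$. Consequently, $\theta_t(a)\le K^2R_0+KR_0\le R$ and $Z_t\ge e^{\sigma_t/k}\ge e^{-M}$.

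Now fix $(s,a)$ and let $y_t:=e^{-\theta_t(s,a)-M}$. For $t<\zeta$, inequality (9) gives $\mathbb E_ty_{t+1/2}\le y_t+2\eta$. The proximal step increases $y$ only when the logit is positive. There $y$ is a $1$-Lipschitz function of the logit, so the increase is at most $\eta\lambda D\le\eta$. Therefore $\mathbb Ey_{T\wedge\zeta}\le1+3\eta T$.

If $\zeta\le T$, then $y_\zeta>e^L$ for some $(s,a)$. Markov's inequality and (7) give
$$\Pr(\zeta\le T)\le K|\mathcal S|(1+3\eta T)e^{-L}\le\delta.\qquad\square$$

### A.3 Proof of Lemma 4.3: An Advantage Cannot Persist

Let $n_0:=D^3/(\eta\lambda)$. We first prove that $\mathbb E_{t_0}[\nu-t_0]\le n_0$.

Condition on $\mathcal F_{t_0}$ and suppose that this fails. After truncating $\nu$ at a large deterministic time, we have $n_0<\bar n:=\mathbb E[\nu-t_0]<\infty$. Define
$$\langle X_t\rangle:=\frac1{\bar n}\,\mathbb E\sum_{t=t_0}^{\nu-1}X_t.$$
This is an expectation under a probability measure on pairs of an outcome and a time. For $t_0\le t<\nu$, Lemma 4.2 bounds both $\theta_t$ and $\theta_{t+1}$ by $R$.

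*Step 1: the logits are rarely very negative.* For $t_0\le t<\nu$, the mean $\bar v:=\mathbb E_tv_t(a^*)$ satisfies $d_t\pi_t(a^*)\delta\le\bar v\le1$. Using (4), $\eta\le1/4$ and $\eta/B\le\delta/4$, we obtain
$$\mathbb E_te^{-\eta v_t(a^*)}\le1-\eta\bar v+\eta^2\bar v+\frac{\eta^2d_t\pi_t(a^*)}B\le1-\frac{\eta\delta d_t\pi_t(a^*)}2.$$
Thus the gradient step decreases $e^{-\theta(a^*)}$ by at least $\eta\delta d_t/(2Z_t)$ in expectation.

Set $b_{a^*}:=D^{-3}$ and $b_a:=\delta D^{-4}$ for $a\ne a^*$. Define
$$Y(\theta):=\sum_ab_ae^{-\theta(a)},\qquad\Psi(\theta):=\log(1+Y(\theta)).$$
Since $D\ge4K$, the decrease at $a^*$ offsets the increases allowed by (9) at all other actions. Hence $\mathbb E_tY(\theta_{t+1/2})\le Y(\theta_t)$. Jensen's inequality gives the same bound for $\Psi$. Also, $\Psi$ is convex in $\theta$, so (5) implies
$$\mathbb E_t\big[\Psi(\theta_{t+1})+\eta\lambda\,\Gamma(\theta_{t+1})\big]\le\Psi(\theta_t),\qquad\Gamma(\theta):=\nabla\Psi(\theta)^\top\psi(\theta).\tag{11}$$

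For $|x|\le R$, we have $-e^{-x}\psi(x)\ge e^{-x}-2D$. This follows by considering $x\le-1$, $-1<x\le0$ and $x>0$ separately. Since $\sum_ab_a\le2D^{-3}$, we get
$$\Gamma=\frac{-\sum_ab_ae^{-\theta(a)}\psi(\theta(a))}{1+Y}\ge\frac12\mathbf 1\{Y\ge1\}-\frac4{D^2}.$$
We also have $0\le\Psi\le R+1\le D$ when $\|\theta\|_\infty\le R$. Summing (11) up to $\nu$ gives $\langle\Gamma(\theta_{t+1})\rangle\le D/(\eta\lambda\bar n)\le D^{-2}$. Therefore
$$\big\langle\mathbf 1\{Y(\theta_{t+1})\ge1\}\big\rangle\le\frac{10}{D^2}\le\frac1{4D}.$$

*Step 2: the penalty is often balanced.* Summing (8) and using $|\sigma|\le D$ gives $\langle\Sigma(\theta_{t+1})\rangle\le2D/(\eta\lambda\bar n)\le1/4$. Let $f:=\langle\mathbf 1\{\Sigma(\theta_{t+1})\le1\}\rangle$. Since $\Sigma\ge-D$, we have $(1-f)-fD\le1/4$. Hence $f\ge1/(2D)$.

*Step 3: the logit of $a^*$ would rise too far.* By Steps 1 and 2, the conditions $Y(\theta_{t+1})<1$ and $\Sigma(\theta_{t+1})\le1$ hold together on a set of measure at least $1/(4D)$. On this set, $\theta_{t+1}(a)>\log b_a$ for all $a$, so (10) holds at $\theta_{t+1}$.

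Since $\|\theta_{t+1}-\theta_t\|_\infty\le2\eta\le1/2$, we have $\pi_t(a^*)\ge\pi_{t+1}(a^*)/e$. It follows that
$$\mu\delta\,\langle\pi_t(a^*)\rangle\ge\frac{\lambda D^2}{4e}>2\lambda D.$$
On the other hand, $\mathbb E_t[\theta_{t+1}(a^*)-\theta_t(a^*)]\ge\eta\mu\delta\,\pi_t(a^*)-\eta\lambda D$. Summing up to $\nu$ gives
$$\mu\delta\,\langle\pi_t(a^*)\rangle\le\lambda D+\frac{2R}{\eta\bar n}\le2\lambda D,$$
which is a contradiction.

The expectation bound holds from every starting time. By Markov's inequality, the process survives each block of $\lceil2n_0\rceil$ steps with conditional probability at most $1/2$. A window of length $n$ contains at least $\lfloor D/3\rfloor\ge2L$ such blocks. Thus $\Pr(\nu>t_0+n)\le4^{-L}\le\delta$. $\square$

### A.4 Proof of Lemma 4.4: Values Are Almost Monotone

Write $\theta_{t+1}=\theta_t+u$ and $u=u^0+\xi$, where $u^0:=\eta\nabla J(\theta_t)$. Put $\chi:=\lambda D+\eta/B$. By (4), (5) and Lemma 4.2,
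$$\|u^0\|_\infty\le\eta,\qquad\|u\|_\infty\le2\eta,\qquad\|\mathbb E_t\xi\|_\infty\le\eta\chi,\qquad\mathbb E_t\|\xi\|_\infty^2\le\frac{2\eta^2}B+2(\eta\lambda D)^2\le2\eta\chi.$$

Let $h(s,a):=\pi_t(a|s)A^{\theta_t}(s,a)$, so that $\sum_ah(s,a)=0$. Changing measure in the performance difference identity gives
$$V^{\theta_{t+1}}(x)-V^{\theta_t}(x)=\sum_{k\ge0}\gamma^k\,\mathbb E_x^{\theta_t}\sum_ah(s_k,a)\,W_k(u)\big(e^{u(s_k,a)}-1\big),\tag{12}$$
where
$$W_k(u):=\frac{\prod_{i<k}e^{u(s_i,a_i)}}{\prod_{i\le k}\sum_b\pi_t(b|s_i)e^{u(s_i,b)}}.$$
Given $\mathcal F_t$, the trajectory in (12) is independent of the batch defining $v_t$. The function $\log W_k$ vanishes at $0$ and is $(2k+1)$-Lipschitz in the maximum norm.

Fix $k$, this trajectory and $a$. Abbreviate $h=h(s_k,a)$, and let a subscript $a$ denote the coordinate $(s_k,a)$. Set $G_k:=e^{4(k+1)\eta}$. The summand in (12) equals
$$hW_k(u)\big(e^{u_a^0}-1\big)+hW_k(u)\big(e^{u_a}-e^{u_a^0}\big).$$
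Since $u^0_a=\eta d_t(s_k)h$, the first term is at least $\eta\mu h^2/G_k$.

By the mean value theorem, the second term is $hX\xi_a$, where $X=W_k(u)e^{\tilde u}$ for some $\tilde u$ between $u_a^0$ and $u_a$. The number $X^0:=W_k(u^0)e^{u^0_a}$ does not depend on the batch. Both $X$ and $X^0$ are at most $G_k$, and their logarithms differ by at most $(2k+2)\|\xi\|_\infty$. Hence $|X-X^0|\le(2k+2)G_k\|\xi\|_\infty$, and
$$\mathbb E_t[hX\xi_a]\ge-5(k+1)G_k\,\eta\chi|h|.$$

The expected summand is therefore at least
$$\eta\Big(\frac{\mu h^2}{G_k}-5(k+1)G_k\chi|h|\Big)\ge-\frac{25\eta\chi^2}{4\mu}(k+1)^2G_k^3.$$
Since $\eta\le1/(24H)$ and $\gamma\le e^{-1/H}$,
$$\sum_{k\ge0}\gamma^k(k+1)^2G_k^3\le e^{1/2}\sum_{k\ge0}(k+1)^2e^{-k/(2H)}\le90H^3.$$
Summing over $k$ and the at most $K$ actions proves the bound with $\omega$.

Finally, (6) gives $\lambda\le\mu\delta/(H^3D^{10})$, and so $\chi^2\le4\mu\lambda\delta/(D^8H^3)$. Using $n\le2D^4/(\eta\lambda)$, we obtain $n\omega\le4800K\delta/D^4\le\delta$. $\square$

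### A.5 Proof of Theorem 4.1: Global Convergence

Let $V_t$, $q_t$ and $A_t$ denote the value functions at the stopped iterate $\theta_{t\wedge\zeta}$. By Lemma 4.4, $V_t(x)+\omega t$ is a submartingale for every $x$.

Fix a window from $t_0=in$ to $t_1=(i+1)n\le T$, a state $s$, and an optimal action $a^*$ at $s$. Take $\nu$ from Lemma 4.3 and put $\nu':=\nu\wedge t_1$. We have $A_{\nu'}(s,a^*)<\delta$ unless $\nu>t_1$ or $\zeta\le T$. Lemmas 4.2 and 4.3 therefore give $\mathbb EA_{\nu'}(s,a^*)\le3\delta$. Applying optional stopping twice yields
$$\begin{aligned}\mathbb EV_{t_1}(s)&\ge\mathbb EV_{\nu'}(s)-\delta\ \ge\ \mathbb Eq_{\nu'}(s,a^*)-4\delta\\&\ge(1-\gamma)r(s,a^*)+\gamma\sum_{s'}\mathcal P(s'|s,a^*)\,\mathbb EV_{t_0}(s')-5\delta.\end{aligned}$$

Let $E_i:=\max_s\{V^*(s)-\mathbb EV_{in}(s)\}$. The Bellman equation for $V^*$ gives $E_{i+1}\le\gamma E_i+5\delta$. After $\lceil HL\rceil$ windows, the error is at most $e^{-L}+5H\delta\le6H\delta$. Removing the stopping adds at most $\Pr(\zeta\le T)\le\delta$. The total is at most $7H\delta=\varepsilon$.

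Parts (i) and (ii) follow by substituting $\eta$ and $\lambda$ into $T\le HD^5/(\eta\lambda)$. $\square$

### A.6 Proof of Theorem 4.2: The Lower Bound

*The MDP.* There is one decision state $x$. The other two states are absorbing, have one action each, and pay $1-8\varepsilon$ and $0$ per step. At $x$:

- Action 1 pays $1$ and stays at $x$.
- Action 2 pays $1-8\varepsilon$ and moves to the first absorbing state.
- The remaining $m:=K-2$ actions pay $0$ and move to the second absorbing state.

Thus $V^*(x)=1$. By symmetry, the logits at $x$ always have the form $(u,y,-w,\dots,-w)$. Writing $V=V^\theta(x)$, the Bellman equation gives
$$V=\frac{\pi_1/H+(1-8\varepsilon)\pi_2}{\pi_1/H+\pi_2+m\pi_3},\qquad A(x,1)=\frac{1-V}H,\qquad A(x,3)=-V.\tag{13}$$
A gradient step changes $(u,y,w)$ by
$$\dot u=\eta_td\,\pi_1(1-V)/H\ge0,\qquad\dot w=\eta_td\,\pi_3V\ge0,\qquad\dot y=m\dot w-\dot u.$$
In particular, $m\dot w\le1$. Since $1-8\varepsilon\ge1/2$, equation (13) also gives
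$$\dot u\le\frac2H\big(8\varepsilon e^{u+w}+me^{u-y}\big)\dot w.\tag{14}$$

*An invariant region.* Choose $c\in(0,1]$, depending only on $p$, such that $cy^{p-1}e^{-y}\le1/2$ for all $y\ge0$. Set
$$H_p:=\frac{16e^3}c,\qquad\Lambda:=\log\frac H\varepsilon,\qquad\beta:=\frac1{2\Lambda^{p-1}},\qquad W:=\log\frac{\beta H}{16e^3\varepsilon}\le\Lambda-1.$$
Define the convex function $\Phi:=u-\beta w+ce^{-y}$ and the convex set
$$\Omega:=\{(u,y,w):\ u,y\ge0,\ \ 0\le w\le\Lambda,\ \ \Phi\le2\}.$$
The origin belongs to $\Omega$. Every point of $\Omega$ has $u\le3$, and hence $\pi_1/H\le\pi_2$. By (13), it has $1-V\ge4\varepsilon$. Thus no point of $\Omega$ is $\varepsilon$-optimal.

We claim that if $\theta_t\in\Omega$ and $w_t\le W$, then $\theta_{t+1/2}$, $\widehat\theta_{t+1}$ and $\theta_{t+1}$ all belong to $\Omega$.

For the gradient step, (14) gives
$$\dot u\le\beta\dot w+\frac c8e^{-y}m\dot w.$$
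It follows that $m\dot w/4\le\dot y\le1$, and so $e^{-\dot y}-1\le-m\dot w/8$. Hence $\Phi$ does not increase. The coordinates remain nonnegative, and $w\le W+1\le\Lambda$.

For the proximal step, let $(\hat u,\hat y,\hat w)$ be its output. Each coordinate shrinks and remains nonnegative. If $\hat u\le1$, then $\Phi\le1+c\le2$. Otherwise, convexity and (5) give
$$\Phi(\theta_{t+1/2})-\Phi(\widehat\theta_{t+1})\ge\eta_t\lambda_t\Big(\frac{\hat u^{p-1}-ce^{-\hat y}\hat y^{p-1}}\rho-\beta\hat w^{p-1}\Big)\ge\eta_t\lambda_t\Big(\frac1{2\rho}-\frac12\Big)\ge0.$$
The averaging step stays in $\Omega$ by convexity. This proves the claim.

If $\theta_T$ is $\varepsilon$-optimal, there must therefore be a first index $T'\le T$ with $w_{T'}>W$. All points generated up to that index belong to $\Omega$.

*The time needed to reach $w>W$.* Put $\tau:=\sum_{t<T'}\eta_t$ and $U:=3+\log(1+4K\tau)$. Since $\pi_3\le e^{-(y+w)}$, we have
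$$0\le\dot y+\dot w\le(m+1)\dot w\le\min\{2,\ K\eta_te^{-(y+w)}\}.$$
As $e^z-1\le4z$ on $[0,2]$, a gradient step increases $e^{y+w}$ by at most $4K\eta_t$. A proximal step does not increase it, and averaging gives at most the larger of the two values. Therefore
$$u+y+w\le U\tag{15}$$
at every point generated up to $T'$.

Next, consider the logit sum $\sigma=u+y-mw$. We claim that at all these points
$$\sigma\ge-(K-1-\kappa)U/\kappa.\tag{16}$$
This holds initially and is preserved by gradient and averaging steps. If a proximal step decreases $\sigma$, then (5) implies
$$(\hat u+\hat y)^{p-1}\ge\hat u^{p-1}+\hat y^{p-1}>\rho m\,\hat w^{p-1}.$$
Thus $\hat u+\hat y\ge(\kappa-1)\hat w$. By (15), $\hat w\le U/\kappa$. The new sum is at least $-(K-1-\kappa)\hat w$, so (16) holds after this step too.

Combining (15) and (16) gives
$$(K-1)w=(u+y+w)-\sigma\le(K-1)U/\kappa.$$
At time $T'$, this yields $\kappa W<U$. Therefore
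$$1+4K\tau\ge e^{\kappa W-3}\ge\Big(\frac H{32e^6\varepsilon\Lambda^{p-1}}\Big)^\kappa.$$
Since $32e^6\le e^{10}$, the theorem follows. $\square$

### A.7 Proof of Corollary 4.1: Complexity Bounds

Part (a) combines Theorem 4.1(i) with Theorem 4.2, whose MDP satisfies Assumption 3.1 with $\mu=1/(3H)$.

For part (b), apply Theorem 4.1(i) with $\kappa=2$, $\mu=1/(H|\mathcal S|)$ and $\varepsilon=\Theta(1/H)$.

In part (c), we have $\kappa\le1+1/\log(1/\delta)\le2$, and so $\delta^{-\kappa}\le e/\delta$. Also, $D=4K^5L\log(1/\delta)$. Both bounds now follow from Theorem 4.1. $\square$

## B Analysis of Stationary Points

### B.1 Proof of Theorem 5.1: Stationarity Implies Optimality

Fix a state. The entries of $\nabla J$ at this state sum to zero, so the hypothesis gives $|\Sigma(\theta)|\le1$. Suppose that some action has $A^\theta(a^*)\ge\delta$. Then $\psi(\theta(a^*))\ge-1/K$, and hence $\theta(a^*)\ge-1$.

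Consider any $a$ with $\theta(a)<-2$. Then $\psi(\theta(a))\le-2$, so $\nabla J(\theta)(a)\le-\lambda$. This implies
$$d\,\pi(a)\ge\lambda.\tag{17}$$
Since $\pi(a)\le e^{\theta(a)-\theta(a^*)}$, we get $\theta(a)\ge-1+\log\lambda\ge-1-L$ by (7). Thus all logits are at least $-R$.

From $\Sigma(\theta)\le1$, we now obtain $\psi(\theta(a^*))\le D$. The hypothesis then gives
$$d\,\delta\,\pi(a^*)\le2\lambda D.\tag{18}$$
Dividing (17) by (18) improves the lower bound to $\theta(a)\ge-1-\log(2D/\delta)$. Hence every logit is at least $-\log(D^4/\delta)$.

Lemma 4.1 now gives (10), which contradicts (18) because $d\ge\mu$. All advantages are therefore below $\delta$. By (1), $V^*-V^\theta\le H\delta\le\varepsilon$. $\square$

### B.2 Proof of Theorem 5.2: An Obstruction for Every Convex Regularizer

It suffices to treat coercive $Q$. The general case follows by applying that result to $Q+\varepsilon'\|\cdot\|_2$.

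Write $m_i(\theta):=\langle f_i,\theta\rangle$. Let $\bar\theta$ maximize $J_{(1,1)}-Q$, so that $g:=\nabla J_{(1,1)}(\bar\theta)\in\partial Q(\bar\theta)$. For $w=(1,1)$, the rewards are $-c_i$ with $c=(0,1,1,2,2)$. The suboptimality of $\bar\theta$ is $\bar c:=\sum_i\pi_{\bar\theta}(i)c_i$. If $\bar c\ge\varepsilon_0$, we are done.

Otherwise, $M:=\min_{i\ge1}m_i(\bar\theta)\ge\log((1-\varepsilon_0)/\varepsilon_0)$. By choosing $\varepsilon_0\le1/4$ small, we can make $M$ exceed any required absolute constant. Differentiation gives
$$g=\sum_{i=1}^4\beta_if_i,\qquad\beta_i=\pi_{\bar\theta}(i)(c_i-\bar c)\in\big[\tfrac12e^{-m_i(\bar\theta)},\,2e^{-m_i(\bar\theta)}\big].$$

Assume $\bar\theta_1\ge\bar\theta_2$ and take $w=(1,4)$. The other case is symmetric, with $w=(4,1)$. The minimum defining $M$ is attained at some $j\in\{2,4\}$, and the new rewards are $(0,-1,-4,1,-11)$. Define
$$\ell(\theta):=e^M\langle g,\theta-\bar\theta\rangle=\sum_{i=1}^4e^M\beta_i\big(m_i(\theta)-m_i(\bar\theta)\big)$$
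and
$$\mathcal C:=\{\theta:\ \ell(\theta)\le18,\ \ m_i(\theta)\ge M-5\text{ for }i=1,\dots,4\}.$$
This set contains $\bar\theta$.

Since $2e^{-z}(z+5)\le10$ for $z\ge0$, each of the four terms of $\ell$ is at least $-10$ on $\mathcal C$. Hence $\ell\ge-40$ there, and each term is at most $48$. It follows that $\mathcal C$ is compact and that $m_j\le M+96$ on $\mathcal C$.

The features satisfy
$$m_3=3m_1-m_2=8m_2-3m_4.$$
Use the first expression if $j=2$ and the second if $j=4$. For large $M$, either gives $m_3>M$ throughout $\mathcal C$. Thus $\pi_\theta(3)\le e^{-M}$ on $\mathcal C$. For large $M$, we also have $\pi_\theta(0)\ge1/2$ there.

Let $F:=J_w-Q$. We have $J_w(\bar\theta)\ge-16e^{-M}$. Using $g\in\partial Q(\bar\theta)$, we obtain for $\theta\in\mathcal C$
$$e^M\big(F(\theta)-F(\bar\theta)\big)\le17-e^M\big(\pi_\theta(1)+\pi_\theta(2)+\pi_\theta(4)\big)-\ell(\theta).$$
On the boundary of $\mathcal C$, either $\ell=18$ or $m_i=M-5$ for some $i\in\{1,2,4\}$. The right side is at most $-1$ in the first case, and at most $57-e^5/2<0$ in the second.

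The upper semicontinuous function $F$ therefore attains its maximum over $\mathcal C$ at an interior point. This point is a local maximizer of $F$. It has $J_w\le e^{-M}\le1/2$, whereas $\sup J_w=1$. $\square$
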